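\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\mL}{\mathcal L}
\newcommand{\mW}{\mathcal W}
\newcommand{\mN}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\lap}{\lessapprox}
\newcommand{\tk}{\theta^{(k)*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf Contaminated Multi-task Learning at Every Task Size:\\
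Computational Limits and Matching Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization in dimension $d$ with $K$ heterogeneous tasks of $n$ observations each, an $\epsilon$ fraction of which are replaced by an adversary. Tian, Li and Avella Medina gave a polynomial-time method that is nearly minimax when $n\gtrsim\min\{d,\epsilon^2K\}$. We address the remaining task sizes. Under their assumptions, we give polynomial-time estimators of the global and task-specific parameters with a polynomially smaller contamination term, and we prove lower bounds for low-degree polynomials. When the gradient covariances of the tasks are close, the bounds agree up to logarithms for every $n\ge2$, every $\epsilon\le1/5$ and every total sample size polynomial in $d$. With arbitrary covariances they agree when $K\le\max\{d^2,\epsilon d^3/n^2\}$. The cost of efficiency is a sum of two explicit terms. One comes from tasks with inflated variance. The other comes from isolated outlying observations and follows a staircase in $\log_d(nK)$. We also show that heterogeneity of the covariances, which has no effect on the minimax rate, does change the low-degree rate: it can raise the task size needed for minimax accuracy from at most $\sqrt d$ to $d^{1-\gamma}$, for any $\gamma>0$.
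\end{abstract}

\section{Introduction}

Many datasets consist of a large number of small, related tasks, such as a few records from each patient or a few updates from each device. No single task carries enough information to be learned well, so the tasks must be combined. Small tasks are also hard to audit. When a task has fewer observations than there are parameters, its sample covariance is very noisy, and a corrupted task can hide in that noise.

The evidence of corruption must then be assembled across tasks. This paper asks how much of it can be assembled in polynomial time, and how the answer depends on the differences between the clean tasks.

\subsection{Problem setup}

We use the model of Tian, Li and Avella Medina \cite{TLA}. Task $k\in[K]$ has $n$ i.i.d.\ observations $z^{(k)}_i\sim\mathbb P^{(k)}$, and the tasks are independent. For a loss $\ell$ and $\theta\in\R^d$, let $\mL^{(k)}(\theta)=\E\ell(z_1^{(k)},\theta)$ and $\mL=K^{-1}\sum_k\mL^{(k)}$. Their minimizers are $\tk$ and $\theta^*$.

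An adversary sees all the data and replaces the observations of at most $b=\epsilon K$ tasks. The set of untouched tasks is $S$, and a tilde marks quantities computed from the observed data. We wish to estimate $\theta^*$, and $\tk$ for $k\in S$. Throughout, $n\ge2$, $d\ge2$, $\epsilon\le1/5$, and $b$ is a positive integer.

The quantities $h$ and $h^{(k)}$ measure the average and the individual heterogeneity of the mean gradients. The quantity $h_\Sigma$ measures that of the gradient covariances. They are defined in Section~\ref{sec:pos}.

\subsection{A motivating gap for small tasks}

The minimax lower bound for $\theta^*$ in \cite[Theorem 5]{TLA} is
\[
r_0=\sqrt{\frac d{nK}}+\frac\epsilon{\sqrt n}+\sqrt\epsilon\,h .
\]
The main result of that paper \cite[Corollary 1]{TLA} is a polynomial-time method with error
\begin{equation}\label{eq:old}
\tO\Big(r_0+\frac\epsilon{\sqrt n}\Big[\Big(\frac dn\Big)^{1/4}+\Big(\frac dn\Big)^{1/2}\Big]\Big),
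\end{equation}
together with a corresponding bound for each clean task. The two rates agree when $n\gtrsim d\wedge\epsilon^2K$. Below this size they can differ by a factor as large as $\sqrt d$. This leads to our question.
\begin{center}
\emph{What error can be attained efficiently when the tasks are smaller?}
\end{center}

\subsection{Our contributions}\label{sec:contr}

Fix an integer $M\ge2$, which sets the exponent of the running time. Put $\alpha_1=1/\epsilon$ and $\beta_1=0$, and for $m\ge2$ put
\[
\alpha_m(n,K,\epsilon)=\big(\epsilon n^{\lfloor m/2\rfloor}\big)^{-1/m},\qquad
\beta_m(n,K,\epsilon)=\sqrt{d/n}\,(K\epsilon^2)^{-1/(2m)} .
\]
Our rates are expressed through
\begin{equation}\label{eq:Gamma}
\Gamma(n,K,\epsilon)=\frac dn\wedge\min_{1\le m\le M}(\alpha_m\vee\beta_m),\qquad
s^*=\Big(\frac1\epsilon\wedge\beta_2(n,K,\epsilon)\Big)+\frac1n\,\Gamma\Big(1,nK,\frac\epsilon n\Big).
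\end{equation}

\begin{enumerate}[(i)]
\item \textbf{Negative results for low-degree polynomials.} In Section~\ref{sec:neg} we show that polynomials of polylogarithmic degree cannot detect a parameter shift of order $\epsilon\sqrt{s^*/n}$, up to logarithms, even when all clean tasks have the same law. We prove a second, stronger lower bound for Gaussian tasks with equal means and unequal covariances. It shows that, for low-degree methods, the exponent in the condition $n\gtrsim d$ of \cite{TLA} cannot be lowered uniformly in $K$ and $\epsilon$.

\item \textbf{Positive results for every task size.} In Section~\ref{sec:pos} we give an algorithm with running time $(ndK)^{O(M)}$. Under the assumptions of \cite{TLA}, it replaces \eqref{eq:old} by $\tO(r)$, where
\begin{equation}\label{eq:r}
r=r_0+\epsilon\sqrt{\bar s/n},\qquad \bar s=\Gamma(n,K,\epsilon)\wedge\big(s^*+h_\Sigma/\sqrt\epsilon\big).
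\end{equation}
The task-specific bounds improve in the same way (Theorem~\ref{thm:main}). For $nK\le d^M$, the rate $r$ matches the lower bounds if $h_\Sigma\lesssim\sqrt\epsilon+\sqrt n\,h$. It matches them for every $h_\Sigma$ if $K\le d^2\vee\epsilon d^3/n^2$.
\end{enumerate}

The matched rate has a closed form. Let $n\le\epsilon^2K$ and $nK\le d^M$, and let $m$ be the least integer with $m\ge2$ and $nK\le d^m$. At the arguments $(1,nK,\epsilon/n)$, the sequence $\alpha_j$ decreases and $\beta_j$ is nondecreasing. For $j\ge2$, we have $\alpha_j\le\beta_j$ exactly when $nK\le d^j$. Hence
\begin{equation}\label{eq:stair}
\Gamma(1,nK,\epsilon/n)=(n/\epsilon)^{1/(m-1)}\wedge\beta_m(1,nK,\epsilon/n),
\end{equation}
and $\epsilon\sqrt{s^*/n}$ is of order
\begin{equation}\label{eq:closed}
\min\Big\{\Big(\frac\epsilon n\Big)^{\frac12},\ \Big(\frac\epsilon n\Big)^{\frac34}\Big(\frac{d^2}K\Big)^{\frac18}\Big\}
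+\min\Big\{\Big(\frac\epsilon n\Big)^{1-\frac1{2m-2}},\ \Big(\frac\epsilon n\Big)^{1-\frac1{2m}}\Big(\frac{d^m}{nK}\Big)^{\frac1{4m}}\Big\}.
\end{equation}

\subsection{Related works}

\paragraph{Contaminated tasks and batches.}
The closest work is \cite{TLA}, and we keep its architecture: estimate the gradient covariance within tasks, use it to aggregate the task gradients, and run gradient descent. Gradient descent with robust aggregation goes back at least to \cite{PSBR}. Filtering the task means with only an upper bound on their covariance gives the contamination term $\sqrt{\epsilon/n}$ \cite{Zhu}. The scale $\epsilon/\sqrt n$ is familiar from learning discrete distributions from untrusted batches \cite{QV,CLM,JO}, where the mean determines the covariance. Our pair statistic adapts the comparison of observed and predicted batch variances in \cite{JO} to second moments.

\paragraph{Robust estimation with unknown covariance.}
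For individual observations, sum-of-squares methods attain error $\epsilon^{1-1/(2m)}$ from $\mathrm{poly}(d^m,1/\epsilon)$ samples \cite{HL,KSS}. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPTa} extended this to all sub-Gaussian laws by comparing the value of a relaxation with its Gaussian counterpart. We use their idea, through van Handel's comparison theorem \cite{vH}. The same authors certify sparse singular values and apply the certificates to covariance and mean estimation \cite{DHPTb}. Up to an arbitrarily small power of $d$, their certificate is the case $\nu=1$, $m=2$ of our Proposition~\ref{prop:cert}. We need all block sizes $\nu$ and all orders $m$.

We borrow three further devices. Rearranging a matrix after a Cauchy--Schwarz step comes from work on random tensors \cite{HSS,GM}. Clipping followed by contraction comes from \cite{LM,DL}. Iterative reweighting of the mean comes from \cite{DM}.

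\paragraph{Computational lower bounds.}
We use the hidden-direction construction and moment matching of \cite{DKS17}. These were applied to robust mean estimation with unknown covariance in \cite{DKS19,DKKPP}, and our construction with isolated outliers follows those papers. The low-degree calculation is the standard one \cite{MW,DHPTb}. The constructions for whole tasks must also match the mixed moments of the $n$ observations in a task.

Low-degree bounds are unconditional statements about polynomials. For general algorithms they are only evidence, and there are problems on which their prediction fails \cite{JV,Mao}.

\subsection{Notation and organization}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathcal B(\theta;R)$ for a closed ball. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $M$, the curvature constant $L$ and the sub-Gaussian constant. With $R_0$ from Assumption~\ref{a1}, put
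\[
\iota=\log\{e\,ndK(1+R_0)\},\qquad u=C_1d\iota,
\]
where $C_1$ is a large constant. Both $x=\tO(y)$ and $x\lap y$ mean $x\le C\iota^Cy$.

Section~\ref{sec:neg} states the lower bounds. Section~\ref{sec:pos} presents the algorithm and its guarantees, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Negative results on low-degree polynomials}\label{sec:neg}

In this section the loss is $\ell(z,\theta)=\|z-\theta\|^2/2$ and all tasks have the same mean. Thus $\tk=\theta^*$ and $h=h^{(k)}=0$, and the results concern global and task-specific estimation alike. If the task laws have bounded $\psi_2$-norm, the assumptions of Section~\ref{sec:pos} hold with $L=R_0=1$.

\begin{definition}\label{def:inv}
A shift $\delta$ is \emph{invisible in degree $D$} if there are two randomized choices of task laws and contamination, giving laws $\mathbb Q$ and $\mathbb P$ for the observed data, with the following properties.
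\begin{enumerate}[(i)]
\item The common mean is $0$ under $\mathbb Q$ and has norm $\delta$ under $\mathbb P$.
\item In both cases, except with probability $e^{-\epsilon K/6}+2Ke^{-d/2}$, the task laws have $\psi_2$-norm at most an absolute constant and at most $\epsilon K$ tasks are altered.
\item Every polynomial $f$ of degree at most $D$ satisfies $|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le D^{-1}\sqrt{\Var_{\mathbb Q}f}$.
\end{enumerate}
\end{definition}

An estimator with error below $\delta/2$ would distinguish $\mathbb P$ from $\mathbb Q$. Property (iii) says that no polynomial of degree $D$ separates them. We have in mind $D$ polylogarithmic in $d$.

\subsection{Tasks with a common law}

\begin{theorem}\label{thm:low1}
Let $n\le\epsilon^2K$, $nK\le d^M$, $D\ge2$ and $s^*\ge CD$. Then a shift $\delta\asymp\epsilon\sqrt{s^*/(nD)}$ is invisible in degree $D$. Under each hypothesis all tasks have the same law.
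\end{theorem}

The two terms of $s^*$ correspond to two attacks in a hidden direction. In the first, the corrupted tasks have a large variance, which conceals their shifted means. The clean tasks compensate with a slightly smaller variance. In the second, about $\epsilon K$ individual observations are replaced by very large ones.

\subsection{Tasks with different covariances}

The first attack makes the variance in the hidden direction differ from task to task, and this is visible in degree four. If the clean variances already differ slightly, the trace can be erased to any fixed order.

\begin{theorem}\label{thm:low2}
Let $n\le\epsilon^2K$, $2\le m\le M$ and $D\ge2$. Suppose that
\[
s_m:=\beta_m(n,K,\epsilon)\wedge\frac{\epsilon^{-1/(m-1)}}d\ge CD .
\]
Then a shift $\delta\asymp\epsilon\sqrt{s_m/(nD)}$ is invisible in degree $D$. All task laws are Gaussian.
\end{theorem}

\begin{corollary}\label{cor:sep}
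Fix $\gamma\in(0,1/2)$. Let $m=\lceil2/\gamma\rceil$, $M=4m+2$, $\epsilon=d^{-2m}$, $K=d/\epsilon^2$ and $\sqrt d\le n\le d^{1-\gamma}$.
\begin{enumerate}[(i)]
\item If $h_\Sigma=0$, the polynomial-time rate \eqref{eq:r} satisfies $r\asymp r_0$.
\item If the covariances may differ, a shift $\delta\gtrsim d^{\gamma/8}D^{-1/2}r_0$ is invisible in every degree $2\le D\le cd^{\gamma/4}$.
\end{enumerate}
\end{corollary}

In both cases the minimax rate is $r_0$ up to logarithms, by the last statement of Theorem~\ref{thm:main}. The cost of covariance heterogeneity is therefore purely computational.

\section{Robust multi-task learning through certificates}\label{sec:pos}

We return to a general loss. The following three assumptions are those of \cite{TLA}. Their additional Lipschitz condition on $\nabla\ell(z,\cdot)$ is not needed here.

\begin{assumption}[Local curvature]\label{a1}
There are $L\ge1$ and $R_0>0$ such that, for all $k$ and all $\theta,\theta'\in\mathcal B(\tk;R_0)$,
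\[
\frac1{2L}\|\theta-\theta'\|^2\le\mL^{(k)}(\theta)-\mL^{(k)}(\theta')-\ip{\nabla\mL^{(k)}(\theta')}{\theta-\theta'}\le\frac L2\|\theta-\theta'\|^2 .
\]
Moreover $\max_k\|\tk-\theta^*\|\le R_0/2$. We write $\Theta=\mathcal B(\theta^*;R_0/2)$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{a2}
For $\theta\in\Theta$, we have $K^{-1}\sum_k\|\nabla\mL^{(k)}(\theta)-\nabla\mL(\theta)\|^2\le h^2$, and $\|\nabla\mL^{(k)}(\theta)-\nabla\mL(\theta)\|\le h^{(k)}$ for every $k$.
\end{assumption}

\begin{assumption}[Sub-Gaussian gradients]\label{a3}
For all $k$ and $\theta\in\mathcal B(\tk;R_0)$, we have $\|\nabla\ell(z_1^{(k)},\theta)\|_{\psi_2}\le C$.
\end{assumption}

Let $\Sigma_k(\theta)$ be the covariance of $\nabla\ell(z^{(k)}_1,\theta)$, and set
\[
\bar\Sigma(\theta)=\frac1K\sum_k\Sigma_k(\theta),\qquad
h_\Sigma^2=\sup_{\theta\in\Theta}\frac1K\sum_k\|\Sigma_k(\theta)-\bar\Sigma(\theta)\|^2 .
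\]
We place no restriction on $h_\Sigma$. The algorithm does not use $h$, $h^{(k)}$ or $h_\Sigma$.

\subsection{Gradient descent and personalization}\label{sec:gd}

Let $[\theta]$ be a nearest point to $\theta$ in the grid $\mathcal G=(nK\sqrt d)^{-1}\mathbb Z^d$. Let $g(\theta)$ be the aggregated gradient of Section~\ref{sec:agg}. Take $T=\lceil C\iota\rceil$ and $\lambda=C\sqrt{u/n}$, with $C$ large.

\begin{algo}[Multi-task gradient descent]\label{alg:gd}
The input is the observed data and a point $\hat\theta_0$.
\begin{enumerate}
\item Starting from $[\hat\theta_0]$, apply $\theta\mapsto[\theta-L^{-3}g(\theta)]$ $T$ times. Call the result $\hat\theta$.
\item If $\lambda\ge R_0$, set $\hat\theta^{(k)}=\hat\theta$ for all $k$ and stop.
\item For each $k$, start from $\hat\theta$ and apply $\theta\mapsto[\theta-L^{-3}n^{-1}\sum_i\nabla\ell(\tilde z_i^{(k)},\theta)]$ $T$ times. Call the result $\check\theta^{(k)}$. Let $\hat\theta^{(k)}$ be the projection of $\hat\theta$ on $\mathcal B(\check\theta^{(k)};\lambda)$.
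\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:gd}
Let Assumptions \ref{a1}--\ref{a3} hold, $\|\hat\theta_0-\theta^*\|\le R_0/4$ and $(nK)^{-1}\le\varrho\le cR_0$. The following holds with probability at least $1-\frac12(nK)^{-d}$. Whenever $\|g(\theta)-\nabla\mL(\theta)\|\le\varrho$ on $\mathcal G\cap\Theta$,
\[
\|\hat\theta-\theta^*\|\lesssim\varrho,\qquad\|\hat\theta^{(k)}-\tk\|\lesssim(\varrho+h^{(k)})\wedge\lambda\quad\text{for all }k\in S .
\]
\end{proposition}

\subsection{Robust gradient aggregation}\label{sec:agg}

Fix $\theta\in\Theta$ and drop it from the notation. Let $\tilde x_{ki}=\nabla\ell(\tilde z_i^{(k)},\theta)$ and $\tilde x_k=n^{-1}\sum_i\tilde x_{ki}$. The weights obtained from $w\in[0,1]^K$ by removing mass at most $jb$ form the polytope
\[
\mW_j(w)=\Big\{w':0\le w'\le w,\ \sum_k(w_k-w_k')\le jb\Big\}.
\]
We abbreviate $\mW_j=\mW_j(\mathbf 1)$.

\begin{algo}[Aggregation]\label{alg:mean}
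Given a symmetric matrix $\hat\Sigma$, let $\hat\mu$ be the coordinatewise median of the $\tilde x_k$. Repeat the following two steps $T$ times, and return $g(\theta)=\hat\mu$.
\begin{enumerate}
\item Choose $w\in\mW_1$ to minimize $\lambda_{\max}\big(K^{-1}\sum_kw_k(\tilde x_k-\hat\mu)(\tilde x_k-\hat\mu)^\top-\hat\Sigma/n\big)$.
\item Replace $\hat\mu$ by $\hat\mu+K^{-1}\sum_kw_k(\tilde x_k-\hat\mu)$.
\end{enumerate}
\end{algo}

The next result is a threshold-free form of the plug-in bound of \cite{TLA}.

\begin{proposition}\label{prop:mean}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $\theta\in\Theta$. With probability at least $1-Ce^{-u}$, for every contamination and every $\hat\Sigma$,
\[
\|g(\theta)-\nabla\mL(\theta)\|=\tO\Big(r_0+\sqrt{\epsilon\|\hat\Sigma-\bar\Sigma\|/n}\Big).
\]
\end{proposition}

\subsection{Estimating the gradient covariance}\label{sec:cov}

To estimate $\bar\Sigma$, we must make sure that no $b$ tasks carry too much variance in a common direction. We use a convex relaxation of this condition.

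Let $N\ge b$, and let $z\in\R^N$ and $v\in\R^d$ be formal variables. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $4M$ in $(z,v)$ with three properties. It satisfies $\pE1=1$, it is nonnegative on squares, and it vanishes on multiples of $z_k^2-z_k$, $\sum_kz_k-b$ and $\|v\|^2-1$. For blocks $Y_1,\dots,Y_N\in\R^{\nu\times d}$, define
\begin{equation}\label{eq:Phi}
\Phi(Y)=\max_{\pE}\ \pE\sum_{k=1}^Nz_k\|Y_kv\|^2\ \ge\ \max_{|I|\le b}\Big\|\sum_{k\in I}Y_k^\top Y_k\Big\| .
\end{equation}
This is a semidefinite program of size $(Nd)^{O(M)}$. The inequality holds because evaluation at a feasible point is a pseudo-expectation.

\begin{proposition}[Block certificate]\label{prop:cert}
Let $\nu N\le nK$ and $\eta=b/N$. Suppose that the $\nu N$ rows of $Y$ are independent and centered, with $\psi_2$-norm at most $C$. With probability at least $1-e^{-u}$,
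\[
\Phi(Y)=\tO\Big(b\nu\Big\{1+\Gamma(\nu,N,\eta)+\frac d{N\eta^2}\Big\}\Big).
\]
\end{proposition}

Let $n_0=\lfloor n/2\rfloor$. We remove the task means by forming the differences $\tilde y_{ki}=(\tilde x_{k,2i-1}-\tilde x_{k,2i})/\sqrt2$ for $i\in[n_0]$. Let $\tilde Y_k$ be the matrix with these rows, and put $\tilde V_k=\tilde Y_k^\top\tilde Y_k$.

Write $\Phi_{\rm task}(w)$ for $\Phi$ applied to the $K$ blocks $\sqrt{w_k}\,\tilde Y_k$. Write $\Phi_{\rm row}(w)$ for $\Phi$ applied to the $n_0K$ single rows $\sqrt{w_k}\,\tilde y_{ki}^\top$, with the same $b$. Both are maxima of linear functions of $w$ with nonnegative coefficients, so they are convex and nondecreasing.

\begin{algo}[Covariance estimation]\label{alg:cov}
Compute three weight vectors in turn.
\begin{enumerate}
\item Let $w^{(1)}$ minimize $\Phi_{\rm task}$ over $\mW_1$, and put $\Sigma_0=(n_0K)^{-1}\sum_kw_k^{(1)}\tilde V_k$.
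\item Let $w^{(2)}$ minimize $\Phi_{\rm row}$ over $\mW_1(w^{(1)})$.
\item Let $w^{(3)}$ minimize $\lambda_{\max}(\sum_kw_k\tilde Q_k)$ over $\mW_2(w^{(2)})$, where
\[
\tilde Q_k=\sum_{i\ne j}(\tilde y_{ki}\tilde y_{ki}^\top-\Sigma_0)\otimes(\tilde y_{kj}\tilde y_{kj}^\top-\Sigma_0)\in\R^{d^2\times d^2}.
\]
\end{enumerate}
Return $\hat\Sigma=(n_0K)^{-1}\sum_kw_k^{(3)}\tilde V_k$.
\end{algo}

Step 1 alone gives the rate $\Gamma(n,K,\epsilon)$. The sharp rate $s^*$ comes from the other two steps. Step 3 penalizes a task if two of its observations are large in the same direction. In any given direction, the excess variance of a surviving task must therefore sit essentially on one observation. That leaves $b$ outliers among $n_0K$ rows, a fraction $\epsilon/n_0$, and Step 2 controls them.

\begin{theorem}\label{thm:cov}
Let Assumptions \ref{a1} and \ref{a3} hold and fix $\theta\in\Theta$. With probability at least $1-Ce^{-u}$, for every contamination,
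\[
\|\hat\Sigma-\bar\Sigma\|=\tO\Big(\epsilon+\frac d{\epsilon K}+\epsilon\bar s\Big).
\]
\end{theorem}

Combining the three algorithms gives our main result. As usual, we treat the convex programs as solved exactly.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $r$ be as in \eqref{eq:r}. Suppose that $\|\hat\theta_0-\theta^*\|\le R_0/4$ and $C\iota^Cr\le R_0$. Algorithms \ref{alg:gd}--\ref{alg:cov} use $\tO(nK)$ gradient evaluations and solve $\tO(1)$ convex programs of size $(ndK)^{O(M)}$. With probability at least $1-(nK)^{-d}$, for every contamination,
\[
\|\hat\theta-\theta^*\|=\tO(r),\qquad
\|\hat\theta^{(k)}-\tk\|=\tO\Big(\min\Big\{r+h^{(k)},\sqrt{\frac dn}\Big\}\Big)\quad\text{for all }k\in S .
\]
If $\Phi$ is replaced by the right side of \eqref{eq:Phi}, computed by exhaustive search, these bounds hold with $r_0$ in place of $r$.
\end{theorem}

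\begin{remark}[Comparison with \cite{TLA}]
Since $\Gamma\le d/n$, the rate $r$ never exceeds \eqref{eq:old}. In particular $r\asymp r_0$ when $n\ge d\wedge\epsilon^2K$. Now let $n<d\wedge\epsilon^2K$ and $nK\le d^M$. Then $\alpha_M\le\beta_M$. For every $h_\Sigma$, the factor $(d/n)^{1/2}$ in \eqref{eq:old} therefore drops to at most $(d/n)^{1/4}(K\epsilon^2)^{-1/(4M)}$.

The gain can be much larger. Take $h=0$, $n=d^{1/8}$, $\epsilon=d^{-1/4}$ and $K=d^4$. The bound \eqref{eq:old} exceeds $r_0$ by a factor $d^{7/16}$. Here $\alpha_4=\beta_4=1$, so our method with $M=4$ is nearly minimax.
\end{remark}

\begin{remark}[Optimality]
Let $n\le\epsilon^2K$ and $nK\le d^M$. We have $r\lesssim r_0+\epsilon\sqrt{s^*/n}$ in each of the following cases.
\begin{enumerate}[(a)]
\item $h_\Sigma\lesssim\sqrt\epsilon+\sqrt n\,h$. The contribution of $h_\Sigma$ to $r$ is the geometric mean of $\epsilon/\sqrt n$ and $h_\Sigma\sqrt{\epsilon/n}$, and both are $O(r_0)$.
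\item $K\le d^2$. Then $\alpha_2\le\beta_2$, so $\Gamma(n,K,\epsilon)\le s^*$.
\item $K\le\epsilon d^3/n^2$. Then $\beta_3(1,nK,\epsilon/n)\ge\sqrt{n/\epsilon}$, so $\Gamma(1,nK,\epsilon/n)\ge\sqrt{n/\epsilon}=n\,\alpha_2(n,K,\epsilon)$. Again $\Gamma(n,K,\epsilon)\le s^*$.
\end{enumerate}
The term $r_0$ is unavoidable for every estimator of $\theta^*$ \cite[Theorem 5]{TLA}. The other term is either $O(\sqrt D\,r_0)$ or is matched within a factor $O(\sqrt D)$ by Theorem~\ref{thm:low1}. Corollary~\ref{cor:sep} shows that $s^*$ does not describe the low-degree rate in general, so some condition of this kind is necessary.
\end{remark}

\subsection{Examples}

\subsubsection{Mean estimation}
Let $z_i^{(k)}$ be $\tk$ plus centered sub-Gaussian noise, and use the squared loss. Then $\Sigma_k$ is the noise covariance of task $k$. If the tasks share an unknown covariance, then $h_\Sigma=0$, even if their noise laws differ otherwise. Theorem~\ref{thm:main} then gives the matched rate, namely $r_0$ plus \eqref{eq:closed}.

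\subsubsection{Logistic regression}
Suppose that the tasks share a sub-Gaussian covariate law and satisfy Assumptions~\ref{a1} and~\ref{a2}. Let $p_\theta(x)=(1+e^{-\ip x\theta})^{-1}$. The gradient is $x(p_\theta(x)-y)$, and in task $k$
\[
\E[p_\theta-y\mid x]=p_\theta-p_{\tk},\qquad\E[(p_\theta-y)^2\mid x]=p_\theta^2+(1-2p_\theta)p_{\tk}.
\]
The logistic function is bounded and Lipschitz, so $\|\Sigma_k-\Sigma_l\|\lesssim\|\tk-\theta^{(l)*}\|$. Strong convexity gives $\|\tk-\theta^*\|\le L\|\nabla\mL^{(k)}(\theta^*)\|$. Hence $h_\Sigma\lesssim h$, and condition (a) holds at every level of heterogeneity.

\section{Discussion}\label{sec:disc}

For tasks with similar gradient covariances, two attacks account for the whole gap between the minimax rate and the low-degree rate. One inflates the variance of entire tasks, and the other plants isolated outliers. A polynomial-time method attains the resulting rate at every task size $n\ge2$. Different covariances permit a third attack, which can be polynomially stronger.

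Several questions remain. We do not know the exact low-degree rate when the covariances are arbitrary and $K>d^2\vee\epsilon d^3/n^2$. It lies between the bounds of Section~\ref{sec:neg} and Theorem~\ref{thm:main}. Our algorithm uses individual gradients and large semidefinite programs, and we have not implemented it. A fast version with little communication would be useful. We have also not optimized the logarithmic factors.

\appendix

\section{Technical details of Section \ref{sec:neg}}

Let $H_j$ be the orthonormal Hermite polynomials, and let $H_{\mathbf j}$ be their products. For a signed measure $A$ on $\R^\nu$ with finite moments, put
\[
\|A\|_t^2=\sum_{|\mathbf j|=t}\Big(\int H_{\mathbf j}\,dA\Big)^2 .
\]
The seminorm $\|\cdot\|_t$ is invariant under rotations of $\R^\nu$.

Let $g\sim N(0,1)$. We have $\sqrt{j!}\,H_j(x)=\E(x+\mathrm ig)^j$. If $x\sim N(a,1+\sigma)$, then $\sqrt{j!}\,\E H_j(x)=\E(a+\sqrt\sigma g)^j$, where the root is imaginary if $\sigma<0$. Since $j!\ge(j/e)^j$, it follows that for $j\ge1$
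\begin{equation}\label{eq:herm}
|H_j(x)|\le C^j(1+|x|/\sqrt j)^j,\qquad|\E_{N(a,1+\sigma)}H_j|\le\{C(a^2+|\sigma|)\}^{j/2}.
\end{equation}
When $a=0$, the last expectation vanishes for odd $j$ and has modulus at most $|\sigma|^{j/2}$ for even $j$.

\subsection{Three lemmas}

Let $A$ be a signed measure of mass one on $\R^\nu$. For a unit vector $v$, let $A_v$ be the image of $A\otimes\mathrm{Law}(G)$ under $(x,G)\mapsto xv^\top+G(I-vv^\top)$, where $G$ is a standard Gaussian $\nu\times d$ matrix. Let $\mathbb P_A$ be the average of $A_v^{\otimes N}$ over uniform $v$. Let $\mathbb Q_0$ be the standard Gaussian law on the same space.

\begin{lemma}\label{lem:ld}
Let $2\le m\le M$ and $N\eta^2\ge1/4$. Suppose that
\begin{equation}\label{eq:match}
\|A\|_t=0\quad(1\le t<2m),\qquad\|A\|_t\le\eta(C_0s\sqrt\nu)^{t/2}\quad(t\ge2m).
\end{equation}
Suppose also that $s\le cD^{-1}\sqrt{d/\nu}\,(N\eta^2)^{-1/(2m)}$, with $c$ small in terms of $C_0$. Then $(\mathbb P_A,\mathbb Q_0)$ satisfies Definition~\ref{def:inv}(iii).
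\end{lemma}

\begin{proof}
For a polynomial $f$, expanding $\E[f(G)\mid Gv]$ in the Hermite basis gives
\[
\int f\,dA_v=\sum_{\mathbf j}\Big(\int H_{\mathbf j}\,dA\Big)\E[f(G)H_{\mathbf j}(Gv)].
\]
Also $\E H_{\mathbf j}(Gv)H_{\mathbf j'}(Gv')=\mathbf 1\{\mathbf j=\mathbf j'\}\ip v{v'}^{|\mathbf j|}$. Apply these identities to the $N$ blocks. By Parseval's identity, the square of the best constant in (iii) is $\sum_{j=1}^D\gamma_j\,\E\ip v{v'}^j$. Here $v,v'$ are independent and uniform, and $\gamma_j\ge0$ is the coefficient of $x^j$ in $(1+\sum_{t\ge1}\|A\|_t^2x^t)^N$.

Since $\E\ip v{v'}^j\le(D/d)^{j/2}$ for $j\le D$, this sum is at most
\[
\exp\Big(N\eta^2\sum_{t\ge2m}y^t\Big)-1,\qquad y=C_0s\sqrt{\nu D/d}\le C_0c\,D^{-1/2}(N\eta^2)^{-1/(2m)} .
\]
For small $c$ we have $y\le1/2$, and the exponent is at most $2(C_0c)^{2m}D^{-m}\le1/(2D^2)$. The sum is therefore at most $D^{-2}$.
\end{proof}

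\begin{lemma}\label{lem:adjust}
Let $\phi$ be the standard normal density, and let $m\le M$. If $\bar a=\max_{1\le j<2m}|a_j|\le c$, there is a probability density $\phi+f\le2\phi$ such that $f$ is supported on $[-1,1]$, $|f|\le C\bar a$, and $\int x^jf=a_j$ for $1\le j<2m$.
\end{lemma}

\begin{proof}
The Gram matrix of $1,x,\dots,x^{2m-1}$ on $[-1,1]$ is invertible. Hence some polynomial $f$ on $[-1,1]$ has integral zero, has the required moments, and satisfies $|f|\le C\bar a$. This bound is at most $\phi(1)$ when $c$ is small.
\end{proof}

Let $\mathbf e=n^{-1/2}\mathbf 1\in\R^n$ and $\mN_{a,\sigma}=N(a\mathbf e,(1+\sigma)I_n)$. Then $(\mN_{a,\sigma})_v$ is the law of $n$ i.i.d.\ draws from $N(av/\sqrt n,\,I+\sigma vv^\top)$.

\begin{lemma}\label{lem:infl}
Let $2\le m\le M$, $s\ge1$, $\eta\le1/10$ and $a=c_1\eta\sqrt s$, with $c_1$ a small constant. Let $\pi$ be a signed measure of mass one on $[-1/2,1]$ such that
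\begin{align}
(1-\eta)\int\sigma^i\,d\pi+\frac\eta m\sum_{j=1}^m(js)^i&=0&&(1\le i<m),\label{eq:pi1}\\
\int(a^2+|\sigma|)^{t/2}\,d|\pi|&\le\eta(Cs)^{t/2}&&(t\ge2m).\label{eq:pi2}
\end{align}
Then there is a probability law $A_{\rm bad}$ on $\R^n$ such that $A=(1-\eta)\int\mN_{a,\sigma}\,d\pi(\sigma)+\eta A_{\rm bad}$ satisfies \eqref{eq:match} with $\nu=n$.
\end{lemma}

\begin{proof}
Let $\varpi_j=(-1)^{j-1}\binom mj$, so that $\sum_{j=1}^m\varpi_jF(js)=F(0)$ for every polynomial $F$ of degree less than $m$. Consider the signed measure
\[
N(a,1+js)+\frac{m\varpi_j}\eta\big\{N(0,1+js)-N(a,1+js)\big\}.
\]
After the change of variable $x\mapsto(x-a)/\sqrt{1+js}$, its first $2m-1$ moments are within $Cc_1$ of the standard normal ones. By Lemma~\ref{lem:adjust}, the displayed measure shares its first $2m-1$ moments with a probability law $q_j\le2N(a,1+js)$.

Let $A_j$ be the law of $x_0\mathbf e+x_\perp$, where $x_0\sim q_j$ and $x_\perp\sim N(0,(1+js)(I-\mathbf e\mathbf e^\top))$ are independent. Put $A_{\rm bad}=m^{-1}\sum_jA_j$.

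Let $f$ be a polynomial of degree less than $2m$. The function $F_a(\sigma)=\int f\,d\mN_{a,\sigma}$ is a polynomial in $\sigma$ of degree less than $m$. By construction,
\[
\int f\,dA=(1-\eta)\int F_a\,d\pi+\frac\eta m\sum_jF_a(js)+\sum_j\varpi_j\{F_0(js)-F_a(js)\}.
\]
The first two terms sum to $F_a(0)$ by \eqref{eq:pi1}, and the third equals $F_0(0)-F_a(0)$. Thus $\int f\,dA=F_0(0)$, which is the first part of \eqref{eq:match}.

For the second part, consider any law of $x_0\mathbf e+x_\perp$ with $x_\perp\sim N(0,(1+\sigma)(I-\mathbf e\mathbf e^\top))$ independent of $x_0$. There are at most $n^l$ multi-indices on $n-1$ coordinates with even entries and sum $2l$. Hence this law satisfies
\[
\|\cdot\|_t^2\le\sum_{i+2l=t}\{\E H_i(x_0)\}^2(n\sigma^2)^l .
\]
By \eqref{eq:herm}, we have $\E_{q_j}|H_i|\le(Cs)^{i/2}$. It follows that $\|A_j\|_t\le(Cs\sqrt n)^{t/2}$. Similarly $\|\mN_{a,\sigma}\|_t\le\{C(a^2+|\sigma|)\sqrt n\}^{t/2}$. The triangle inequality and \eqref{eq:pi2} complete the proof.
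\end{proof}

In each construction below, the tasks are altered independently, each with probability at most $\epsilon/2$. By Chernoff's bound, more than $\epsilon K$ are altered with probability at most $e^{-\epsilon K/6}$. The constant $c$ in the choice of $s$ is fixed after $c_1$ and $C_0$. The constant $C$ in the theorems then guarantees $s\ge1$.

\subsection{Proof of Theorem \ref{thm:low1}}

One of the two terms of $s^*$ is at least $s^*/2$. In both cases we take $\mathbb Q=\mathbb Q_0$ and $\mathbb P=\mathbb P_A$.

\paragraph{Case I: the first term is at least $s^*/2$.}
Take $m=2$, $\nu=n$, $N=K$, $\eta=\epsilon/2$ and $s=c(\epsilon^{-1}\wedge\beta_2)/D$. Let $\pi$ be the point mass at $-\kappa$, where $\kappa=3\eta s/\{2(1-\eta)\}\le1/2$. Then \eqref{eq:pi1} holds, and \eqref{eq:pi2} holds because $a^2+\kappa\le C\eta s$. Lemmas~\ref{lem:infl} and~\ref{lem:ld} give property (iii).

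Under $\mathbb P$, every task has the law $N(av/\sqrt n,I-\kappa vv^\top)$, and its data are replaced with probability $\eta$. The shift is $a/\sqrt n\asymp\epsilon\sqrt{s^*/(nD)}$.

\paragraph{Case II: the second term is at least $s^*/2$.}
Take $m$ as in \eqref{eq:stair}, $\nu=1$, $N=nK$, $\eta=\epsilon/(2n)$ and $s=c\,\Gamma(1,nK,\epsilon/n)/D$. Then $N\eta^2\ge1/4$. By \eqref{eq:stair}, $s$ satisfies the size condition of Lemma~\ref{lem:ld}, and $\eta s^{m-1}\le c$.

Let $Z$ take the values $\sqrt s$ and $-\sqrt s/2$ with odds $2^{-(2m-1)}:1$. Then $\E Z^{2m-1}=0$ and $\sqrt s/3\le|\E Z|\le\sqrt s/2$. Put
\[
a_j=\frac\eta{1-\eta}(\E g^j-\E Z^j),\qquad1\le j<2m .
\]
Since $a_{2m-1}=0$, all these numbers are $O(\eta s^{m-1})$. Let $P$ be the law with the density $\phi+f$ given by Lemma~\ref{lem:adjust}, and let $A=(1-\eta)P+\eta\,\mathrm{Law}(Z)$.

The first $2m-1$ moments of $A$ are standard normal. For $t\ge2m$, \eqref{eq:herm} gives
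\[
\|A\|_t\le C^t\eta s^{m-1}+\eta(Cs)^{t/2}\le\eta(C_0s)^{t/2}.
\]
Lemma~\ref{lem:ld} gives property (iii).

Group the $nK$ observations into $K$ tasks. Every task has the law $P_v$, whose density is at most twice the standard Gaussian density. Each observation is replaced with probability $\eta$, so a task is altered with probability at most $n\eta=\epsilon/2$. The shift is $|a_1|\asymp\eta\sqrt s\asymp\epsilon\sqrt{s^*/(nD)}$. \qed

\subsection{Proof of Theorem \ref{thm:low2}}

We first match moments with a signed mixture of variances. We then add noise that makes the mixture positive.

Take $\nu=n$, $N=K$, $\eta=\epsilon/2$ and $s=cs_m/D$, so that $\eta(sd)^{m-1}\le c$. Lagrange interpolation at $m$ equally spaced nodes spanning $[0,1/d]$ gives a signed measure $\chi$ on these nodes such that
\[
\int F\,d\chi=\frac1m\sum_{j=1}^mF(js)\quad(\deg F<m),\qquad|\chi|(\R)\le C(sd)^{m-1}.
\]
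Let $\pi=(\delta_0-\eta\chi)/(1-\eta)$, where $\delta_0$ is the point mass at zero. This measure has mass one and satisfies \eqref{eq:pi1}. Since $a^2\le\eta s\le1/d$, for $t\ge2m$ we have
\[
\int(a^2+|\sigma|)^{t/2}d|\pi|\le2a^t+C\eta(sd)^{m-1}(2/d)^{t/2}\le\eta(C's)^{t/2}.
\]
By Lemmas~\ref{lem:infl} and~\ref{lem:ld}, the pair $(\mathbb P_A,\mathbb Q_0)$ satisfies (iii).

Next, for each task draw an independent Wishart matrix $\Omega=G^\top G/(d+1)$, where $G$ is standard Gaussian of size $(d+1)\times d$. Add i.i.d.\ $N(0,\Omega)$ noise to the observations of that task. Let $\mathbb P$ and $\mathbb Q$ be the convolutions of $\mathbb P_A$ and $\mathbb Q_0$ with this noise. Averaging a polynomial over the noise increases neither its degree nor its null variance. Hence $(\mathbb P,\mathbb Q)$ also satisfies (iii).

Under $\mathbb Q$, each task has a law $N(0,I+\Omega)$. Under $\mathbb P$, given $v$, the part $\int\mN_{a,\sigma}\,d\pi$ of $A$ becomes
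\[
\int N(av/\sqrt n,\,I+\Omega')^{\otimes n}\,d\Pi(\Omega'),\qquad\Pi=\int\mathrm{Law}(\Omega+\sigma vv^\top)\,d\pi(\sigma).
\]
With $d+1$ degrees of freedom, the density of $\Omega$ is proportional to $\exp\{-(d+1)\tr\Omega/2\}$ on the positive semidefinite cone. For $0\le\sigma\le1/d$, the law of $\Omega+\sigma vv^\top$ therefore has density at most $e^{(d+1)\sigma/2}\le e$ relative to that of $\Omega$. For small $c$ we have $\eta|\chi|(\R)\le1/6$. The density of $\Pi$ relative to the law of $\Omega$ then lies in $[0,2]$, so $\Pi$ is a probability measure.

Consequently $\mathbb P$ is generated as follows. Draw $v$, and draw $\Omega'\sim\Pi$ independently for each task. Sample the task from $N(av/\sqrt n,I+\Omega')$. With probability $\eta$, replace its data by a noisy draw from $(A_{\rm bad})_v$.

The Gaussian norm bound gives $\Pr(\|\Omega\|>9)\le e^{-d/2}$, and the probability under $\Pi$ is at most twice as large. This proves (ii). The shift is $a/\sqrt n\asymp\epsilon\sqrt{s_m/(nD)}$. \qed

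\subsection{Proof of Corollary \ref{cor:sep}}

Here $K\epsilon^2=d\ge n$, $nK\le d^M$ and $r_0=2\epsilon/\sqrt n$. We have $\beta_2=d^{1/4}/\sqrt n\le1$, and \eqref{eq:stair} gives $\Gamma(1,nK,\epsilon/n)\le\sqrt d\le n$. Thus $s^*\le2$, which proves (i).

Next, $\beta_m=(d^{1-1/m}/n)^{1/2}\ge d^{\gamma/4}$ and $\epsilon^{-1/(m-1)}/d\ge d$. Thus $s_m\ge d^{\gamma/4}$, and Theorem~\ref{thm:low2} gives (ii). \qed

\section{Technical details of Section \ref{sec:pos}}

We use the following known results.

\begin{enumerate}[(T1)]
\item \cite[Chapter 4]{Ver}. Let $\xi_1,\dots,\xi_N\in\R^d$ be independent and centered, with bounded $\psi_2$-norm. Let the $a_k$ be fixed scalars or fixed vectors in $\R^d$. The usual net argument shows that, with probability at least $1-Ce^{-t}$,
\[
\Big\|\sum_k(\xi_k\xi_k^\top-\E\xi_k\xi_k^\top)\Big\|\lesssim\sqrt{N(d+t)}+d+t,\qquad
\Big\|\sum_k\xi_ka_k^\top\Big\|^2\lesssim(d+t)\sum_k\|a_k\|^2 .
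\]
\item \cite[Theorem 1.1]{vH}. If $Y$ is a centered random vector with bounded $\psi_2$-norm and $X$ is standard Gaussian, then $\E f(Y)\le\E f(CX)$ for every convex $f$.
\item \cite[Theorem 3.1.1]{dlPG}. For independent $G_k$, an independent copy $(G'_k)$ and matrix-valued functions $f_{kl}$, we have $\E\|\sum_{k\ne l}f_{kl}(G_k,G_l)\|\lesssim\E\|\sum_{k\ne l}f_{kl}(G_k,G_l')\|$.
\item \cite[Theorem 2.4]{BLNvH}. Let $g^{(1)},\dots,g^{(t)}$ be independent standard Gaussian vectors, and let $A_{i_1\dots i_t}$ be fixed matrices. If all dimensions are at most $d'$, then
\[
\E\Big\|\sum_ig^{(1)}_{i_1}\cdots g^{(t)}_{i_t}A_{i_1\dots i_t}\Big\|\le C_t\log^{t/2}(2d')\max_{I\subseteq[t]}\Big\|\sum_ie_{i_I}e_{i_{I^c}}^\top\otimes A_{i_1\dots i_t}\Big\| .
\]
The matrices on the right are called flattenings.
\item \cite[Theorem I]{Tro}. For independent centered symmetric matrices $P_k$ of size $d'\ge2$,
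\[
\E\Big\|\sum_kP_k\Big\|\lesssim\sqrt{\log d'}\,\Big\|\sum_k\E P_k^2\Big\|^{1/2}+\log d'\,\big(\E\max_k\|P_k\|^2\big)^{1/2}.
\]
\item Talagrand's inequality \cite{Mas}. Let $Z=\sup_f|\sum_k\{f(P_k)-\E f(P_k)\}|$, where the $P_k$ are independent and $f$ ranges over a separable class with $|f|\le\Upsilon$. With probability at least $1-e^{-u}$, we have $Z\lesssim\E Z+\{u\sup_f\sum_k\Var f(P_k)\}^{1/2}+\Upsilon u$.
\end{enumerate}

We also use the following observation. If $\omega\in\mW_j$, then $\mathbf 1-\omega$ is a convex combination of indicators of sets of at most $jb$ tasks. There are at most $(K+1)^{jb}$ such sets. So (T1), applied to each set with $t=u+jb\log(K+1)$, gives bounds that are uniform over $\mW_j$.

All events below depend only on the data before contamination. Symbols without a tilde refer to those data.

\subsection{Proof of Proposition \ref{prop:gd}}

Let $F$ be $\mL$ on $\Theta$, or $\mL^{(k)}$ on $\mathcal B(\tk;R_0)$. Its minimizer $\theta_F$ is the center of the ball. By Assumption~\ref{a1}, on this ball
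\[
\ip{\nabla F(\theta)}{\theta-\theta_F}\ge L^{-1}\|\theta-\theta_F\|^2,\qquad\|\nabla F(\theta)\|\le L\|\theta-\theta_F\|.
\]
Hence $\|\theta-L^{-3}\nabla F(\theta)-\theta_F\|\le(1-\kappa)\|\theta-\theta_F\|$, where $\kappa=1/(2L^4)$.

Rounding moves a point by at most $1/(nK)$. If the gradient error is at most $\varrho'$ at the grid points of the ball, the distances $e_t$ of the iterates from $\theta_F$ therefore satisfy
\[
e_{t+1}\le(1-\kappa)e_t+\varrho'+1/(nK).
\]
When $\varrho'+1/(nK)$ is at most $\kappa$ times the radius, iterates that start in the ball stay in it, and $e_T\lesssim\varrho'+1/(nK)$. Taking $F=\mL$ gives $\hat\theta\in\Theta$ and $\|\hat\theta-\theta^*\|\lesssim\varrho$.

Strong convexity gives $\|\theta^*-\tk\|\le Lh^{(k)}$, so $\|\hat\theta-\tk\|\lesssim\varrho+h^{(k)}$. Also $\|\hat\theta-\tk\|\le R_0$. This settles the case $\lambda\ge R_0$.

Let $\lambda<R_0$. A ball of radius $R_0$ contains at most $e^{d\iota}$ grid points. By (T1) and a union bound, with the stated probability the clean empirical gradient of every task $k$ has error $O(\sqrt{u/n})$ on $\mathcal G\cap\mathcal B(\tk;R_0)$. The recursion then gives $\|\check\theta^{(k)}-\tk\|\le\lambda$ for $k\in S$. The ball on which we project thus contains $\tk$, and so $\|\hat\theta^{(k)}-\tk\|\le\|\hat\theta-\tk\|\wedge2\lambda$. \qed

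\subsection{Proof of Proposition \ref{prop:mean}}

Put $\Delta=\epsilon+d/b$, and note that $\sqrt{d/K}+d/K\le2\Delta$. Let $\mu=\nabla\mL(\theta)$ and $\xi_k=x_k-\mu$. Then $K^{-1}\sum_k\|\E\xi_k\|^2\le h^2$ and $\sum_k\E\xi_k=0$. The vector $\sqrt n(\xi_k-\E\xi_k)$ has covariance $\Sigma_k$ and bounded $\psi_2$-norm.

Expand $\xi_k\xi_k^\top$ and apply (T1). The cross term in the full average is $\tO(h\sqrt{d/(nK)})$, which is $\tO(h^2+\Delta/n)$. With probability at least $1-Ce^{-u}$, for every $\hat\Sigma$ there is therefore a number $\sigma$ with
\[
\sigma^2\lap h^2+(\Delta+\|\hat\Sigma-\bar\Sigma\|)/n
\]
such that, for all $\omega\in\mW_2$,
\begin{equation}\label{eq:stab}
\Big\|\frac1K\sum_k(1-\omega_k)\xi_k\xi_k^\top\Big\|\le\sigma^2,\qquad
\Big\|\frac1K\sum_k\omega_k\xi_k\xi_k^\top-\frac{\hat\Sigma}n\Big\|\le\sigma^2 .
\end{equation}
By (T1) and the Cauchy--Schwarz inequality, we also have
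\[
\Big\|\frac1K\sum_k\omega_k\xi_k\Big\|\le\varrho:=C\sqrt{u/(nK)}+\sqrt{2\epsilon}\,\sigma .
\]

Consider one iteration, and put $\zeta=\hat\mu-\mu$. For a unit vector $v$ and $\omega\in\mW_2$,
\[
-\sigma^2-2\varrho\|\zeta\|\le\frac1K\sum_k\omega_k\ip v{\xi_k-\zeta}^2-\frac{v^\top\hat\Sigma v}n\le\sigma^2+2\varrho\|\zeta\|+\|\zeta\|^2 .
\]
Since $\mathbf 1_S\in\mW_1$, the right side bounds the optimal value in Step 1. Let $w$ be the minimizer, and subtract the lower bound for $\omega=w\mathbf 1_S\in\mW_2$. This gives
\[
\frac1K\sum_{k\notin S}w_k\ip v{\tilde x_k-\hat\mu}^2\le(\sqrt2\sigma+2\varrho+\|\zeta\|)^2 .
\]
The error after the update is
\[
\zeta^+=\Big(1-\frac1K\sum_k\omega_k\Big)\zeta+\frac1K\sum_k\omega_k\xi_k+\frac1K\sum_{k\notin S}w_k(\tilde x_k-\hat\mu).
\]
Applying the Cauchy--Schwarz inequality to the last sum, we obtain
\[
\|\zeta^+\|\le2\epsilon\|\zeta\|+\varrho+\sqrt\epsilon(\sqrt2\sigma+2\varrho+\|\zeta\|)\le0.85\|\zeta\|+3\varrho .
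\]

By \eqref{eq:stab}, $\max_k\|\xi_k\|\le\sqrt K\sigma$. The initial median therefore has error at most $\sqrt{dK}\sigma\le K\sqrt d\,\varrho$. After $T$ iterations the error is $O(\varrho)$. Since $\epsilon\Delta=\epsilon^2+d/K$, this is the stated bound. \qed

\subsection{Proof of Proposition \ref{prop:cert}}

We repeatedly use that $\pE[z_kf]\ge0$ and $\pE[(1-z_k)f]\ge0$ when $f$ is a sum of squares. A univariate polynomial $F$ that is nonnegative on $[0,\infty)$ has the form $F_0(x)+xF_1(x)$, with $F_0$ and $F_1$ sums of squares. Hence $\pE[z_kF(\|Y_kv\|^2)]\ge0$ for such $F$. All polynomials below have degree at most $4M$.

\paragraph{Step 1: reduction to Gaussian blocks.}
The matrices $A_k=\pE[z_kvv^\top]$ satisfy $0\preceq A_k\preceq\pE vv^\top$ and $\sum_k\tr A_k=b$, and $\pE vv^\top$ has trace one. Since $\Phi(Y)=\max_{\pE}\sum_k\tr(Y_kA_kY_k^\top)$, the function $\sqrt\Phi$ is a seminorm bounded by the Frobenius norm. Moreover
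\begin{equation}\label{eq:triv}
\Phi(Y)\le\Big\|\sum_kY_k^\top Y_k\Big\|\wedge b\max_k\|Y_k\|^2 .
\end{equation}
The whole array $Y$ is a centered vector with bounded $\psi_2$-norm, because its rows are independent. Let $X$ be a standard Gaussian array of the same shape. By (T2) and Gaussian concentration, for $t>0$,
\[
\E e^{t\sqrt{\Phi(Y)}}\le\exp\big(Ct\,\E\sqrt{\Phi(X)}+Ct^2\big).
\]
Thus $\Phi(Y)\lesssim\E\Phi(X)+u$ with probability at least $1-e^{-u}$. The claimed bound is at least $d$, so it remains to bound $\E\Phi(X)$.

\paragraph{Step 2: choice of the order.}
Here $\alpha_m$, $\beta_m$ and $\Gamma$ are evaluated at $(\nu,N,\eta)$. By \eqref{eq:triv},
\[
\E\Phi(X)\lap(\nu N+d)\wedge b(\nu+d).
\]
The first term suffices if $N<d$ or $\Gamma=1/\eta$. The second suffices if $\nu>d$, $N\eta^2<1$ or $\Gamma=d/\nu$.

We may therefore assume that $\nu\le d\le N$ and $N\eta^2\ge1$, and that $\Gamma=\alpha_m\vee\beta_m$, where the smallest minimizer $m$ is at least $2$. Since $\beta_{m-1}\le\beta_m$, minimality gives $\beta_m\le\alpha_{m-1}$.

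Put $p=\lceil m/2\rceil$, $q=\lfloor m/2\rfloor$ and $o=p-q$. Using $\alpha_{m-1}^{-(m-1)}=\eta\nu^{p-1}$, we obtain
\begin{equation}\label{eq:diagok}
\frac{d^{m-1}}{b\nu^q}=\beta_m^{m-1}\Big(\frac{\beta_m}{\alpha_{m-1}}\Big)^{m-1}(N\eta^2)^{-1/m}\le\beta_m^{m-1}.
\end{equation}

Define $\Lambda(Y)\ge0$ by $b\Lambda(Y)^p=\max_{\pE}\pE\sum_kz_k\|Y_kv\|^{2p}$. For $x\ge0$, $t>0$ and $j\le p$, Young's inequality gives $x^j\le(1-j/p)t^j+(j/p)t^{j-p}x^p$. Letting $t\downarrow\Lambda(Y)$ shows that every $\pE$ satisfies
\begin{equation}\label{eq:holder}
\pE\sum_kz_k\|Y_kv\|^{2j}\le b\Lambda(Y)^j\qquad(1\le j\le p).
\end{equation}
It is thus enough to prove that $\Lambda_0:=\{\E\Lambda(X)^p\}^{1/p}\lap\nu(1+\alpha_m+\beta_m)$.

\paragraph{Step 3: replacing powers by products.}
Write $X=m^{-1/2}\sum_{j=1}^mG^{(j)}$, with independent standard Gaussian arrays $G^{(j)}$. For $g_1,\dots,g_m\in\R^\nu$, let
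\[
\Psi(g_1,\dots,g_m)=\prod_{j=1}^q\ip{g_{2j-1}}{g_{2j}}\quad(m\text{ even}),\qquad
\Psi(g_1,\dots,g_m)=g_m\prod_{j=1}^q\ip{g_{2j-1}}{g_{2j}}\quad(m\text{ odd}).
\]
Let $f(y)=\Psi(y,\dots,y)$, and let $\nabla^2$ be the Laplacian. If the $g_j$ are independent standard Gaussian vectors and $y=m^{-1/2}\sum_jg_j$, then
\begin{equation}\label{eq:wick}
m^{m/2}\,\E[\Psi(g_1,\dots,g_m)\mid y]=(e^{-\nabla^2/2}f)(y).
\end{equation}
To see this, multiply by $e^{\ip ty-\|t\|^2/2}$ and take expectations. The multiplier shifts each $g_j$ by $t/\sqrt m$ and shifts $y$ by $t$. Both sides therefore give $f(t)$ for every $t$, which proves \eqref{eq:wick}.

Put $a_k=z_k$ if $m$ is even and $a_k=z_kX_kv$ if $m$ is odd. Put $\Psi_k=\Psi(G_k^{(1)}v,\dots,G_k^{(m)}v)$. We have
\[
\nabla^2\|y\|^{2j}=2j(2j+\nu-2)\|y\|^{2j-2},\qquad\nabla^2(\|y\|^{2j}y)=2j(2j+\nu)\|y\|^{2j-2}y .
\]
For a unit vector $v$, the conditional law of $(G_k^{(j)}v)_j$ given $X$ depends only on $X_kv$. So \eqref{eq:wick} yields
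\[
m^{m/2}\,\E[\ip{a_k}{\Psi_k}\mid X]=z_kW(\|X_kv\|^2),
\]
where $W$ is monic of degree $p$ and its coefficient of $x^{p-j}$ is $O(\nu^j)$. The two sides are polynomials that agree when $\|v\|=1$. They therefore differ by a multiple of $\|v\|^2-1$, and have the same value under $\pE$.

Young's inequality gives $x^p\le2W(x)+C\nu^p$ for $x\ge0$. Hence, for each fixed $X$ and $\pE$,
\begin{equation}\label{eq:step3}
\pE\sum_kz_k\|X_kv\|^{2p}\le Cb\nu^p+C\,\E\Big[\Big|\pE\sum_k\ip{a_k}{\Psi_k}\Big|\ \Big|\ X\Big].
\end{equation}

\paragraph{Step 4: the diagonal terms.}
Let $Z_{kj}=(G_k^{(2j-1)})^\top G_k^{(2j)}$. Then $\ip{a_k}{\Psi_k}=\ip{U_k}{v^{\otimes(m-1)}}$, where
\[
U_k=\begin{cases}z_k\,Z_{k1}\otimes\dots\otimes Z_{k,q-1}\otimes(Z_{kq}v),&m\text{ even},\\[2pt]
\ip{a_k}{G_k^{(m)}v}\,Z_{k1}\otimes\dots\otimes Z_{kq},&m\text{ odd}.\end{cases}
\]
The Cauchy--Schwarz inequality for $\pE$ gives
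\begin{equation}\label{eq:cs}
\Big(\pE\sum_k\ip{a_k}{\Psi_k}\Big)^2\le\pE\sum_k\|U_k\|^2+\pE\sum_{k\ne l}\ip{U_k}{U_l}.
\end{equation}
Let $J=\max_{k,j}\|G_k^{(j)}\|^2$ and $\bar\Lambda=\Lambda(X)\vee\Lambda(G^{(m)})$. Then $\|Z_{kj}\|_F^2\le\nu J^2$. For even and odd $m$, respectively, we use
\[
\|Z_{kq}v\|^2\le J\|G_k^{(m)}v\|^2,\qquad
2\ip{X_kv}{G_k^{(m)}v}^2\le\|X_kv\|^4+\|G_k^{(m)}v\|^4 .
\]
In both inequalities the difference is a sum of squares. Since $1+o\le p$, \eqref{eq:holder} gives
\begin{equation}\label{eq:diag}
\pE\sum_k\|U_k\|^2\le\nu^{p-1}J^{m-1}\,b\bar\Lambda^{1+o}.
\end{equation}

\paragraph{Step 5: the off-diagonal terms.}
For $i\in[\nu]^p$ and $c\in[d]^m$, put $g_k(i,c)=\prod_{j=1}^mG_k^{(j)}[i_{\lceil j/2\rceil},c_j]$. Then
\[
U_k[c_1,\dots,c_{m-1}]=\sum_{i,c_m}a_k[i_p]\,g_k(i,c)\,v_{c_m},
\]
where $a_k[i_p]$ means $a_k$ if $m$ is even. Let $a$ be the concatenation of the $a_k$. Then $\sum_{k\ne l}\ip{U_k}{U_l}=(a\otimes v)^\top B(a\otimes v)$, with
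\[
B=\sum_{k\ne l}\ \sum_{i,i'}\ \sum_{\substack{c,c'\\c_j=c_j'\ (j<m)}}g_k(i,c)\,g_l(i',c')\;e_{(k,i_p,c_m')}\,e_{(l,i_p',c_m)}^\top .
\]
For even $m$, the indices $i_p$ and $i_p'$ are omitted from the two basis vectors. We have deliberately exchanged $c_m$ and $c'_m$ in the basis vectors. This leaves the quadratic form unchanged and reduces the norm. By \eqref{eq:holder},
\begin{equation}\label{eq:off}
\pE\sum_{k\ne l}\ip{U_k}{U_l}\le\|B\|\,\pE\|a\|^2\le\|B\|\,b\bar\Lambda^o .
\end{equation}

To bound $\E\|B\|$, use (T3) to replace $g_l$ by an independent copy, and apply (T4) with $t=2m$. A flattening assigns each of the $2m$ Gaussian factors to the rows or to the columns. Its row label consists of the row label of $B$ and the indices of the factors assigned to the rows. Its column label is formed in the same way.

Call a summation index \emph{one-sided} if it occurs in only one of the two labels. The two labels determine all summation indices, so a flattening has entries in $\{0,1\}$. Its squared norm is at most its largest row sum times its largest column sum. This product is at most the product of the ranges of the one-sided indices; compare \cite[Proposition 3.4]{BLNvH}.

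Consider the group of indices $k$ and $c_m$, together with $i_p$ if $m$ is odd.
\begin{itemize}
\item If $k$ is one-sided, all factors of $g_k$ are assigned to the rows. Then $c_m$ occurs in both labels, and the group contributes at most $N\nu^o$.
\item If $k$ is not one-sided, the group contributes at most $d$. This is clear for even $m$. For odd $m$, the factor $G_k^{(m)}[i_p,c_m]$ puts one of $i_p,c_m$ in both labels, and $\nu\le d$.
\end{itemize}
The same holds for $l,c_m',i_p'$, with rows and columns exchanged.

The remaining indices contribute at most $\nu^{2q}d^{m-1}$. If both $k$ and $l$ are one-sided, they contribute at most $\nu^{2q}$, because $c_1,\dots,c_{m-1}$ then occur in both labels. According as two, one or none of $k,l$ are one-sided, the squared norm is thus at most
\[
N^2\nu^{2p},\qquad N(\nu d)^m,\qquad\text{or}\qquad\nu^{2q}d^{m+1}.
\]
The last quantity is at most the second, since $d\le N$. Therefore
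\begin{equation}\label{eq:B}
\E\|B\|\lap N\nu^p+\sqrt N(\nu d)^{m/2}=b\nu^m(\alpha_m^m+\beta_m^m).
\end{equation}

\paragraph{Step 6: conclusion.}
Insert \eqref{eq:cs}--\eqref{eq:off} into \eqref{eq:step3}. The resulting right side does not depend on $\pE$, so we may maximize over $\pE$ and then take expectations. We have $\E J^{m-1}\lap d^{m-1}$ and $\E\bar\Lambda^j\le2\Lambda_0^j$ for $j\le p$. The Cauchy--Schwarz inequality gives
\[
b\Lambda_0^p\lap b\nu^p+\big(b\nu^{p-1}d^{m-1}\Lambda_0^{1+o}\big)^{1/2}+\big(b\Lambda_0^o\,\E\|B\|\big)^{1/2}.
\]
Since $2p-o=m$, at least one of the following holds:
\[
\frac{\Lambda_0}\nu\lap1,\qquad\Big(\frac{\Lambda_0}\nu\Big)^{m-1}\lap\frac{d^{m-1}}{b\nu^q},\qquad\Big(\frac{\Lambda_0}\nu\Big)^m\lap\frac{\E\|B\|}{b\nu^m}.
\]
By \eqref{eq:diagok} and \eqref{eq:B}, each case gives $\Lambda_0\lap\nu(1+\alpha_m+\beta_m)$. \qed

\subsection{Proof of Theorem \ref{thm:cov}}

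We evaluate $\alpha_m$, $\beta_m$, $\Gamma$ and $s^*$ with $n_0$ in place of $n$. This changes them only by constant factors. Recall that $\Delta=\epsilon+d/b$.

The clean differences $y_{ki}$ are independent and centered, with covariance $\Sigma_k$ and bounded $\psi_2$-norm. By (T1), with probability at least $1-Ce^{-u}$, all $\omega\in\mW_5$ satisfy
\begin{equation}\label{eq:V}
\Big\|\sum_k(1-\omega_k)V_k\Big\|+\Big\|\sum_k\omega_k(V_k-n_0\Sigma_k)\Big\|\lap n_0b+d+\sqrt{n_0Kd}\lesssim n_0K\Delta .
\end{equation}

To analyze Step 3 of Algorithm~\ref{alg:cov}, define the centered matrices
\[
P_k=\sum_{i\ne j}\big(y_{ki}y_{ki}^\top\otimes y_{kj}y_{kj}^\top-\Sigma_k\otimes\Sigma_k\big).
\]
Let $\mathcal R$ be the set of positive semidefinite $d^2\times d^2$ matrices of trace one, and write $t_k(\rho)=\tr(\rho P_k)$.

\begin{lemma}\label{lem:pair}
Suppose that $n_0\le d$, $K\ge d^2$ and $b\ge C_2u$. Put
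\[
\Upsilon=C_2\iota^{C_2}n_0^2K(\epsilon\beta_2^2+\Delta)/b,\qquad\psi(t)=(t\wedge\Upsilon)\vee(-\Upsilon).
\]
If the constant $C_2$ is large enough, the following holds with probability at least $1-2e^{-u}$. For all $\rho\in\mathcal R$ and $\omega\in\mW_5$,
\[
\#\{k:|t_k(\rho)|>\Upsilon\}\le b,\qquad\Big|\sum_k\omega_k\psi(t_k(\rho))\Big|\le6b\Upsilon .
\]
\end{lemma}

\begin{proof}
Fix $k$, and put $Z_i=y_{ki}y_{ki}^\top-\Sigma_k$. Then $\|\E Z_i^2\|\lesssim d$, and
\[
P_k=\sum_{i<j}(Z_i\otimes Z_j+Z_j\otimes Z_i)+(n_0-1)\sum_i(Z_i\otimes\Sigma_k+\Sigma_k\otimes Z_i).
\]
The product of two distinct summands has mean zero, since some $Z_i$ occurs in exactly one of them. Using $(A+A')^2\preceq2A^2+2A'^2$, we get
\[
\|\E P_k^2\|\lesssim n_0^2d^2+n_0^3d\lesssim n_0^2d^2 .
\]
Also $\|P_k\|\le\|V_k\|^2+Cn_0^2$, so $\E\max_k\|P_k\|^2\lap d^4$ by (T1). With independent random signs $\varepsilon_k$, (T5) gives
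\begin{equation}\label{eq:EP}
\E\Big\|\sum_k\varepsilon_kP_k\Big\|\lap n_0d\sqrt K+d^2\le2n_0^2K\epsilon\beta_2^2 .
\end{equation}

Next, let $\|A\|_F=1$, $i\ne j$ and $p\ge2$. Conditioning on $y_{kj}$ gives
\[
\|y_{ki}^\top Ay_{kj}\|_{L^{2p}}^2\lesssim p\,\big\|\|Ay_{kj}\|^2\big\|_{L^p}\lesssim p^2,
\]
where the last step is the triangle inequality over the rows of $A$. Every $\rho\in\mathcal R$ is a convex combination of matrices $\mathrm{vec}(A)\mathrm{vec}(A)^\top$. Hence $\|t_k(\rho)\|_{L^p}\lesssim n_0^2p^2$. Take $p=\iota$, and note that $\Upsilon\ge C_2\iota^{C_2}n_0^2$. We obtain
\begin{equation}\label{eq:bias}
\E(|t_k|-\Upsilon/2)_+\le\frac\Upsilon2\,\E|2t_k/\Upsilon|^p\le\frac\Upsilon{4K}.
\end{equation}

Let $\varphi$ be either $\psi$ or $\psi_1(t)=(|t|-\Upsilon/2)_+\wedge(\Upsilon/2)$. Both functions are $1$-Lipschitz, vanish at $0$ and are bounded by $\Upsilon$. Use (T6), symmetrization, the contraction principle \cite[Theorem 4.12]{LT} and \eqref{eq:EP}. With probability at least $1-e^{-u}$,
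\[
\sup_{\rho}\Big|\sum_k\{\varphi(t_k)-\E\varphi(t_k)\}\Big|\le C\Big(\E\Big\|\sum_k\varepsilon_kP_k\Big\|+n_0^2\sqrt{Ku}+\Upsilon u\Big)\le\frac{b\Upsilon}4 .
\]
The last inequality holds for large $C_2$, because $\sqrt{Kd}\le K\Delta$ and $b\ge C_2u$.

Since $\E t_k=0$, \eqref{eq:bias} gives $|\E\varphi(t_k)|\le\Upsilon/(4K)$ for both choices of $\varphi$. Hence $|\sum_k\varphi(t_k)|\le b\Upsilon/2$. For $\varphi=\psi_1$ this is the first claim. For $\varphi=\psi$ it gives the second, because $\sum_k(1-\omega_k)\le5b$.
\end{proof}

We now prove the theorem. We work on the event \eqref{eq:V} and on the events of Proposition~\ref{prop:cert} for $(\nu,N)=(n_0,K)$ and $(\nu,N)=(1,n_0K)$.

For $j\in\{1,3\}$, put $R_j=\|\sum_{k\notin S}w_k^{(j)}\tilde V_k\|$. Since $w^{(j)}\mathbf 1_S\in\mW_5$, \eqref{eq:V} gives
\begin{equation}\label{eq:red}
\|\Sigma_0-\bar\Sigma\|\lap\Delta+\frac{R_1}{n_0K},\qquad\|\hat\Sigma-\bar\Sigma\|\lap\Delta+\frac{R_3}{n_0K}.
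\end{equation}

\paragraph{The first two steps.}
The weights $\mathbf 1_S$ are feasible in Step 1, and $w^{(1)}\mathbf 1_S$ are feasible in Step 2. Both are supported on clean tasks. Monotonicity, \eqref{eq:Phi} and Proposition~\ref{prop:cert} therefore give
\begin{align}
R_3\le R_1\le\Phi_{\rm task}(w^{(1)})\le\Phi_{\rm task}(\mathbf 1_S)&\lap n_0K\{\Delta+\epsilon\Gamma(n_0,K,\epsilon)\},\label{eq:task}\\
\Phi_{\rm row}(w^{(3)})\le\Phi_{\rm row}(w^{(2)})\le\Phi_{\rm row}(\mathbf 1_S)&\lap n_0K(\Delta+\epsilon s^*).\label{eq:row}
\end{align}
By \eqref{eq:red} and \eqref{eq:task}, the theorem holds with $\Gamma=\Gamma(n_0,K,\epsilon)$ in place of $\bar s$. It remains to prove it with $s^*+h_\Sigma/\sqrt\epsilon$.

This already follows in three cases. If $n_0>d$, then $\Gamma\le1$. If $b<C_2u$, then $\epsilon\Gamma\le1\lap\Delta$. If $K\le d^2$, then $\alpha_2\le\beta_2$ and $\Gamma\le s^*$.

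Otherwise Lemma~\ref{lem:pair} applies, and we work on its event as well. Now $\beta_2\le\alpha_2\le\epsilon^{-1/2}$, so $\beta_2\le s^*$ and $\Gamma\le\epsilon^{-1/2}$. Also $\Delta\le2$. By \eqref{eq:red} and \eqref{eq:task},
\begin{equation}\label{eq:pilot}
\|\Sigma_0-\bar\Sigma\|^2\lap\Delta,\qquad\|\Sigma_0\|\lap1 .
\end{equation}

\paragraph{The third step.}
Let $Q_k$ be defined as $\tilde Q_k$, with the clean differences and the same $\Sigma_0$. With $F_k=V_k-n_0\Sigma_k$, direct expansion gives
\[
Q_k-P_k=-(n_0-1)(F_k\otimes\Sigma_0+\Sigma_0\otimes F_k)+n_0(n_0-1)(\Sigma_k-\Sigma_0)^{\otimes2}.
\]
Put $\tau=n_0^2K(\epsilon\beta_2^2+\Delta+h_\Sigma^2)$, so that $b\Upsilon\lap\tau$. By \eqref{eq:V} and \eqref{eq:pilot},
\begin{equation}\label{eq:QP}
\Big\|\sum_k\omega_k(Q_k-P_k)\Big\|\lap\tau\qquad\text{for all }\omega\in\mW_5 .
\end{equation}

Write $w=w^{(3)}$. The minimax theorem gives
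\[
\lambda_{\max}\Big(\sum_kw_k\tilde Q_k\Big)=\max_{\rho\in\mathcal R}\ \min_{\omega\in\mW_2(w^{(2)})}\ \sum_k\omega_k\tr(\rho\tilde Q_k).
\]
Given $\rho$, choose $\omega_k=w_k^{(2)}\mathbf 1\{k\in S,\ |t_k(\rho)|\le\Upsilon\}$. By the first claim of Lemma~\ref{lem:pair}, this vector lies in $\mW_2(w^{(2)})\subseteq\mW_4$. On its support, $\tilde Q_k=Q_k$ and $t_k=\psi(t_k)$. The second claim and \eqref{eq:QP} therefore give
\begin{equation}\label{eq:top}
\lambda_{\max}\Big(\sum_kw_k\tilde Q_k\Big)\lap\tau .
\end{equation}

Let $v$ be a unit top eigenvector of $\sum_{k\notin S}w_k\tilde V_k$, and let $\rho=(vv^\top)^{\otimes2}$. We have $t_k(\rho)\ge-n_0^2\|\Sigma_k\|^2\ge-\Upsilon$, so $t_k(\rho)\ge\psi(t_k(\rho))$. Apply Lemma~\ref{lem:pair} and \eqref{eq:QP} with $\omega=w\mathbf 1_S\in\mW_5$. This gives
\[
\sum_{k\in S}w_k\tr(\rho\tilde Q_k)\ge-\tO(\tau).
\]
Put $a_{ki}=\ip{\tilde y_{ki}}v^2$ and $\sigma_0=v^\top\Sigma_0v$. Subtracting the last bound from \eqref{eq:top}, we get
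\[
\sum_{k\notin S}w_k\sum_{i\ne j}(a_{ki}-\sigma_0)(a_{kj}-\sigma_0)\lap\tau .
\]
Since $0\le\sigma_0\lap1$ and $R_3=\sum_{k\notin S}w_k\sum_ia_{ki}$, it follows that
\begin{equation}\label{eq:pairs}
\sum_{k\notin S}w_k\sum_{i\ne j}a_{ki}a_{kj}\lap\tau+n_0R_3 .
\end{equation}

\paragraph{Reduction to one observation per task.}
For nonnegative numbers $a_i$ with sum $A$,
\[
\sum_{i\ne j}a_ia_j=\sum_ia_i(A-a_i)\ge\big(A-\max_ia_i\big)^2 .
\]
Apply this to each contaminated task, and then use the Cauchy--Schwarz inequality. We obtain
\[
R_3\le\sum_{k\notin S}w_k\max_ia_{ki}+\Big(b\sum_{k\notin S}w_k\sum_{i\ne j}a_{ki}a_{kj}\Big)^{1/2}.
\]
The first sum involves at most $b$ rows, so it is at most $\Phi_{\rm row}(w)$ by \eqref{eq:Phi}. Inserting \eqref{eq:pairs} and solving for $R_3$ gives
\[
R_3\lap\Phi_{\rm row}(w)+\sqrt{b\tau}+bn_0 .
\]
Finally, $\sqrt{b\tau}\le n_0K(\epsilon\beta_2+\Delta+\sqrt\epsilon\,h_\Sigma)$. Together with \eqref{eq:row} and \eqref{eq:red}, this yields
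\[
\|\hat\Sigma-\bar\Sigma\|\lap\Delta+\epsilon s^*+\sqrt\epsilon\,h_\Sigma ,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\theta\in\Theta$. Since $\epsilon\Delta=\epsilon^2+d/K$, Proposition~\ref{prop:mean} and Theorem~\ref{thm:cov} give $\|g(\theta)-\nabla\mL(\theta)\|\lap r$ for every contamination, with probability at least $1-Ce^{-u}$.

The set $\mathcal G\cap\Theta$ has at most $e^{d\iota}$ points. For large $C_1$, the bound therefore holds on all of $\mathcal G\cap\Theta$ with probability at least $1-\frac12(nK)^{-d}$. Proposition~\ref{prop:gd}, with $\varrho=\tO(r)$, gives both error bounds.

The method evaluates $g$ at $T$ points, and each evaluation solves $T+3$ convex programs. The global and local iterations use at most $2TnK$ gradients in total.

For the exhaustive-search version, \eqref{eq:V} bounds $\Phi_{\rm task}(\mathbf 1_S)$ by $\tO(n_0K\Delta)$. The chain of inequalities in \eqref{eq:task}, together with \eqref{eq:red}, then gives $\|\hat\Sigma-\bar\Sigma\|\lap\Delta$. The same argument applies with $r_0$ in place of $r$. \qed

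\end{document}
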